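# Group robustness under group-dependent label noise takes quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that improve worst-group accuracy without group annotations must tell minority samples from mislabeled ones. Predictive uncertainty has been shown to help when all labels are flipped at the same rate. We study noise rates that depend on the hidden group, in a favorable setting: the class and a constant number of hidden attributes are all linearly separable with margin $\gamma$. With uniform noise, or with annotated attributes, this problem takes polynomial time. We prove that without annotations, as soon as one class contains three different noise rates, its complexity is $(1/\gamma)^{\Theta(\log(1/\gamma))}$. The lower bound assumes quasi-polynomial hardness of Learning with Errors. It applies to every algorithm, even one that only seeks worst-group accuracy 51%. The upper bound is attained by repeatedly refitting a model within strata of equal predicted probability. As a consequence, a network of three threshold units with a margin is cryptographically hard to learn from noisy labels, whatever form the hypothesis takes.

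## 1 Introduction

A classifier with high average accuracy can fail on a small group, such as one kind of bird on an unusual background. When groups are not annotated, methods such as Just Train Twice (Liu et al., 2021) look for the minority among the high-loss samples. Oh et al. (2022) observed that mislabeled samples also have high loss. Their END framework oversamples the samples of high predictive entropy instead. They justify this in a Bernoulli-feature model in which every label is flipped with the same probability.

Label noise need not be uniform. An annotator may err more often on one background than on another, and recent benchmarks concentrate the noise in particular subgroups (Jo et al., 2026). A region with many unexpected labels then has two explanations: it contains a minority, or it belongs to a noisier group. **Can any efficient method, using loss, uncertainty or another score, tell these apart?**

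We ask this for a representation in which the class and every attribute are linear functions with a margin. The noise rate depends only on the class and the attributes, and polynomially many samples suffice to find an accurate classifier by exhaustive search. The only obstacle is computational.

The contributions are as follows.

1. **A lower bound for all algorithms.** Under Learning with Errors (LWE), three different noise rates within one class force time $(1/\gamma)^{\Omega(\log(1/\gamma))}$. Two binary attributes and five groups are enough. The three rates can be any distinct constants below $1/2$, and they may be known to the learner.
2. **A matching algorithm.** Uncertainty-stratified retraining reaches arbitrarily small worst-group error with a dependence of $(1/\gamma)^{O(\log(1/\gamma))}$ on the margin. It uses neither annotations nor the individual noise rates.
3. **Hardness for three neurons.** The same lower bound holds for learning a conditional label mean that is an affine combination of three halfspaces with margin $\gamma$.

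## 2 Related works

**Noisy label robustness: unstructured noise.** Halfspaces are learnable in polynomial time under uniform noise (Blum et al., 1998). Under Massart noise, the flip rate is an arbitrary function bounded by $\eta_{\max}<1/2$. Efficient algorithms then reach error $\eta_{\max}+\epsilon$ against the noisy labels (Diakonikolas et al., 2019; Chandrasekaran et al., 2024), which allows them to misclassify a whole minority.

Reaching the optimal error is hard for statistical query (SQ) algorithms (Diakonikolas & Kane, 2022) and under subexponential LWE (Diakonikolas et al., 2022). These two results do not restrict the noise to a constant number of linear groups. From the latter we borrow the idea of mixing lattices with slightly different periods.

The closest construction is the SQ lower bound of Nasser & Tiegel (2022), adapted to multiclass noise by Diakonikolas et al. (2025a). It has a noiseless region and a noisy region with the same label frequency, and we use such a neutral region too. Its hardness relies on the classes being superpolynomially close. Our main result has a polynomial margin and is not restricted to SQ algorithms.

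**Group robustness: known groups.** Noise that is constant on the cells of a given partition was introduced by Decatur (1997), and is no harder than uniform noise (Ralaivola et al., 2006). Hanashiro et al. (2026) study statistical rates for several known distributions with bounded noise. In our problem the partition is equally simple, but hidden.

**Functions of a few halfspaces.** Rational approximation (Newman, 1964; Beigel et al., 1995) gives a quasi-polynomial algorithm for intersections of a constant number of margin halfspaces (Klivans & Servedio, 2008). Our upper bound combines this tool with multicalibration boosting (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023).

Logarithmic degree is necessary to represent two intersecting majorities by the sign of a polynomial (Sherstov, 2013, improving O'Donnell & Servedio, 2010). Our Lemma 1 is an explicit form of that obstruction. It was known to limit correlational query algorithms (see Diakonikolas et al., 2025b). Cryptographic lower bounds for intersections need a growing number of halfspaces (Klivans & Sherstov, 2009; Daniely & Vardi, 2021; Tiegel, 2024). The new step here turns the degree obstruction into a lower bound against all efficient algorithms, by making use of the noise.

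## 3 Preliminary: worst-group error and group-dependent noise

Inputs $x$ come from an arbitrary distribution on the unit ball of $\mathbb R^d$. There are unknown unit vectors $v_0,\dots,v_k$ with $|\langle v_i,x\rangle|\ge\gamma$ almost surely. The true class, the attributes and the group of $x$ are
$$z=\operatorname{sign}\langle v_0,x\rangle,\qquad a_i=\operatorname{sign}\langle v_i,x\rangle\quad(1\le i\le k),\qquad g=(z,a).$$
Every group has probability either $0$ or at least $\alpha$.

A *noise table* is a function $\eta:\{\pm1\}^{k+1}\to[0,1/2)$. The observed label $y\in\{\pm1\}$ satisfies $\mathbb P[y\ne z\mid x]=\eta(g)$. We write
$$f(x)=\mathbb E[y\mid x]=z\,(1-2\eta(g)),\qquad \rho=1-2\max_g\eta(g).$$
We call such a distribution an *$(\eta,d,\gamma,\alpha)$-instance*.

The learner sees independent pairs $(x,y)$ and returns any classifier $h$. Its running time includes the time to evaluate $h$. The goal is a small worst-group error against the true class,
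$$\mathrm{WG}(h)=\max_{g:\ \mathbb P[g]>0}\ \mathbb P[h(x)\ne z\mid g].$$

Three known facts set the baseline.

- **Annotated attributes make the problem easy.** Write $f=c_a+d_az$, where $d_a\ge\rho$. Given $a$ and the table, replace $y$ by a random sign with mean $\rho(y-c_a)/(2d_a)$. The new label has conditional mean $\rho z/2$, so its noise is uniform. For $B$-bit inputs, Blum et al. (1998) then give $\mathrm{WG}\le\epsilon$ in time $\mathrm{poly}(d,B,1/(\alpha\rho\epsilon))$.
- **Noise that ignores the attributes is easy.** The same transformation then needs no annotation.
- **Few samples are needed.** Minimizing the training error over all halfspaces gives $\mathrm{WG}\le\epsilon$ from $\tilde O(d/(\alpha\rho^2\epsilon))$ samples (Massart & Nédélec, 2006).

## 4 Hardness of group robustness under noisy labels

**Problem setup: the hardness assumption.** Let $\chi$ be the discrete Gaussian of width $3\sqrt n$, conditioned on $[-n,n]$, and draw a secret $s\sim\chi^n$. An LWE sample is $(u,\langle u,s\rangle+e\bmod q)$, where $u\in\mathbb Z_q^n$ is uniform and $e\sim\chi$. The problem $\mathrm{LWE}(n,q)$ is to distinguish a stream of such samples from uniform ones.

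*Polynomial hardness* means that for every polynomially bounded $q\ge n^2$, no $\mathrm{poly}(n)$-time algorithm has constant advantage. *Quasi-polynomial hardness* means the same for time $n^{O(\log n)}$. These are standard assumptions, supported by reductions from worst-case lattice problems (Regev, 2009; Applebaum et al., 2009; Peikert et al., 2017).

**Definition 1 (noise levels).** *The number of levels of a table, $\mathrm{lev}(\eta)$, is the largest number of distinct rates that occur within one class.*

**Theorem 1.** *Fix a rational noise table $\eta$. Consider learners that achieve $\mathrm{WG}\le0.49$ with probability at least $2/3$ on every instance with this table.*

*(a) Let $\mathrm{lev}(\eta)\ge3$. Under polynomial hardness of LWE, no such learner runs in time $\mathrm{poly}(d,1/\gamma,1/\alpha)$. Under quasi-polynomial hardness, none runs in time*
$$(1/\gamma)^{\log_2(1/\gamma)/1024},$$
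*even on instances with $d\le1/\gamma$ and $\alpha\ge\gamma$.*

*(b) Let $\mathrm{lev}(\eta)=2$. Under polynomial hardness of LWE, no such learner runs in time $\mathrm{poly}(d,B,1/\alpha)$ on $B$-bit inputs.*

Part (a) is the main result. It applies, for example, to three backgrounds mislabeled at rates 10%, 11% and 12%. Part (b) is a by-product, and is a cryptographic counterpart of the construction of Nasser & Tiegel (2022).

The formal theorem in Appendix A.3 also bounds the number of samples. Any learner too fast to solve the underlying LWE problem needs quasi-polynomially many samples, although polynomially many suffice statistically.

**Corollary 1.** *The lower bounds of Theorem 1(a) also hold for finding a predictor $p$ with $\mathbb E|p-f|\le\gamma$, when $y\in\{\pm1\}$ and*
$$f(x)=0.4\operatorname{sign}\langle v_0,x\rangle-0.1\operatorname{sign}\langle v_1,x\rangle+0.2\operatorname{sign}\langle v_2,x\rangle-0.1$$
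*for three halfspaces with margin $\gamma$.*

Blum & Rivest (1992) showed that fitting a three-node network is NP-hard when the output must be such a network. Corollary 1 allows any efficiently computable predictor.

**Why three levels cause hardness.** Two LWE samples, read as real vectors, have a secret projection $T\in\mathbb R^2$ close to a lattice point. We hide a message $m\in\mathbb R^2$ by shifting $T$ by a tiny multiple of $m$.

Near the origin, quadratic polynomials can read the signs of $m$. There we let $m_1$ determine the class, and we let $m_2$ choose between the low and the high noise rate. All other lattice points form a majority group, which gets the middle rate.

The reduction does not know which lattice point a sample is near. Its label therefore depends on $m$ even in the majority group, where the noise rate must be constant. To remove this dependence, we apply a fresh random linear map close to the identity. This blurs every lattice point except the origin, so that essentially only the low moments of $m$ affect the majority.

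It remains to match those moments between the two labels. The messages whose label mean exceeds that of the majority fill a quadrant, and no low-degree polynomial separates a quadrant from its complement. This lets us match $\Theta(\log(1/\gamma))$ moments. The dependence left in the majority then has size $\gamma^{\Omega(\log(1/\gamma))}$.

## 5 Uncertainty-stratified retraining

**Overview.** END splits the data once by predictive uncertainty and retrains. The algorithm below splits the data into many strata by predicted label mean, fits the residual within each stratum, and repeats. A sample's stratum never depends on its own label.

### 5.1 The model

Let $L=\lceil\log_2(1/\gamma)\rceil$, and let $r$ be the least even integer with $3^r\ge3(k+1)$. Set
$$D=(k+1)\,r\,(L+1),\qquad \mu=2^{-k-2}(\gamma/2)^D,\qquad \theta=\mu\alpha\rho\epsilon/4 .$$
We use the features $\Psi(x)=2^{-D/2}(1,x)^{\otimes D}$, which have norm at most $1$. They are accessed only through the kernel $((1+\langle x,x'\rangle)/2)^D$. Predictions lie in the grid $\Gamma$ of multiples of $1/\lceil4/\theta^2\rceil$ in $[-1,1]$.

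### 5.2 Training

Start from $p\equiv0$ and repeat the following steps.

1. Draw $M=\lceil400|\Gamma|\theta^{-6}\rceil$ fresh samples. For each $c\in\Gamma$, compute
$$\hat R_c=\frac1M\sum_i(y_i-c)\,\Psi(x_i)\,\mathbf 1\{p(x_i)=c\}.$$
2. If $\sum_c\|\hat R_c\|\le3\theta$, return $p$.
3. On each stratum $\{p=c\}$ with $\hat R_c\neq0$, add $\theta\langle\hat R_c,\Psi(x)\rangle/\|\hat R_c\|$ to $p(x)$. Clip to $[-1,1]$ and round to $\Gamma$.

**Theorem 2.** *For fixed $k$, with probability at least $0.9$ this procedure gives $\mathrm{WG}(\operatorname{sign}p)\le\epsilon$ in time*
$$\mathrm{poly}\big(d,1/(\alpha\rho\epsilon)\big)\cdot(2/\gamma)^{O(\log(2/\gamma))}.$$

By Theorem 1(a), the dependence on $\gamma$ is optimal up to the constant in the exponent.

## 6 Discussion

Group-dependent noise and missing annotations can each be handled in polynomial time. Under LWE, their combination requires quasi-polynomial time for every table with at least three levels, and uncertainty-stratified retraining attains that bound. A polynomial-time guarantee for a method such as END therefore needs more than linear separability: it must restrict the noise or the input distribution, or use annotations. The hard instances are synthetic and do not predict performance on any particular benchmark.

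Two cases are left open. For two levels and a polynomial margin, our lower bound is polynomial in $1/\gamma$ and our upper bound is quasi-polynomial. Also, our minority groups have vanishing mass. It can be as large as $1/\mathrm{polylog}(1/\gamma)$ under subexponential LWE (Appendix A.3), but we do not obtain constant mass.

The proof needs random labels in the majority group, so it does not settle the complexity of learning a noiseless intersection of two halfspaces.

# Appendix

## A Formal theorems and proofs

- A.1 fixes the notation.
- A.2 proves two basic lemmas.
- A.3 states the hardness theorem formally and derives Theorem 1.
- A.4 proves the hardness theorem and Corollary 1.
- A.5 states the learning theorem formally, and A.6 proves it.

### A.1 Notations

Logarithms are to base 2. For a signed measure $\nu$, $\|\nu\|$ is its total absolute mass. A finitely supported signed measure $\psi$ on $[-1,1]^2$ is *$t$-balanced* if $\sum_m\psi(m)P(m)=0$ for every polynomial $P$ of degree less than $t$.

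For an LWE secret $s$, put $N=n+1$ and $w=(-s,1)\in\mathbb Z^N$. Then
$$w_N=1,\qquad\|w\|_\infty\le n,\qquad\|w\|_1\le n^2+1,\qquad\|w\|_2^2\le n^3+1 .$$
We identify $\mathbb R^N/\mathbb Z^N$ with $Q=[-\frac12,\frac12)^N$. Throughout, $n$ is sufficiently large in terms of the fixed table $\eta$.

We describe the reduction with real numbers. Its outputs are rounded, so $\mathrm{poly}(n)$ bits of precision reproduce each output up to total variation distance $2^{-n}$.

### A.2 Basic lemmas

**Lemma 1 (balancing a quadrant).** *For every $K\ge1$, one can compute in time $\mathrm{poly}(K)$ a $K$-balanced measure $\psi$ such that:*

1. *every point of its support has $2^{-12K}\le|m_1|,|m_2|\le1$;*
2. *its weights are positive in the quadrant $m_1,m_2>0$ and negative elsewhere;*
3. *each of the four quadrants carries at least $1/80$ of $\|\psi\|$.*

*Proof.* For $0\le i<K$, let $r_i=64^{2(i-K)}$ and $b_i=64^{-i^2}$. We first find numbers $\varphi_i$ with
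$$\sum_i\varphi_ib_ir_i^{\,l}=(-1)^l\sum_ib_ir_i^{\,l}\qquad(0\le l<K).\tag{1}$$
Since $b_ir_i^{\,l}=64^{l^2-2Kl}\,64^{-(i-l)^2}$, the system reads $A\varphi=SA\mathbf 1$, where $A_{li}=64^{-(i-l)^2}$ and $S=\operatorname{diag}((-1)^l)$. The matrix $A$ has unit diagonal, and its off-diagonal row sums are at most $2/63$. So a solution exists and satisfies $\|\varphi\|_\infty\le65/61<1.1$.

For $\sigma\in\{\pm1\}^2$, let $N_\sigma$ be the measure with weight $b_ib_j$ at $(\sigma_1r_i,\sigma_2r_j)$. Define multipliers indexed by $(i,j)$:
$$\varphi^{-+}=\varphi_i,\qquad\varphi^{+-}=\varphi_j,\qquad\varphi^{--}=\varphi_i\varphi_j .$$
By (1), multiplying by $\varphi$ in a coordinate has the same effect on moments of degree below $K$ as reflecting that coordinate. Hence $\varphi^\sigma N_{++}-N_\sigma$ and $N_{++}-\varphi^\sigma N_\sigma$ are both $K$-balanced. Set
$$\psi=\sum_{\sigma\ne++}\Big[(\varphi^\sigma N_{++}-N_\sigma)+\tfrac12(N_{++}-\varphi^\sigma N_\sigma)\Big].$$

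The weight at $(r_i,r_j)$ is $b_ib_j(\varphi_i+\varphi_j+\varphi_i\varphi_j+\frac32)$. The last factor is multilinear, so checking the corners of $[-1.1,1.1]^2$ shows that it lies in $[0.29,4.91]$. In a quadrant $\sigma\ne++$, the weight is $-b_ib_j(1+\varphi^\sigma/2)$, and the last factor lies in $[0.39,1.61]$.

So the signs are as claimed, and every absolute weight lies between $b_ib_j/4$ and $5b_ib_j$. This gives the third property. ∎

The next lemma is a standard smoothing step (compare Gupte et al., 2022).

**Lemma 2 (continuous samples).** *Let $n^6\le q\le2^n$, $\sigma=2n^2/q$ and $\beta=n^5/q$. Map a sample $c\in\mathbb Z_q^N$ to $c/q+\mathcal N(0,\sigma^2I)\bmod1$.*

*If $c$ is uniform, the result is within total variation distance $2^{-n}$ of uniform on $Q$. If $c$ is an LWE sample with a fixed secret, the result is within $2^{-n}$ of the density*
$$H_w(x)=\sum_{j\in\mathbb Z}\chi_w(\langle w,x\rangle-j),\qquad x\in Q,$$
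*for some probability density $\chi_w$ supported on $[-\beta,\beta]$.*

*Proof.* In the LWE case, the Fourier coefficient of the result at $l\in\mathbb Z^N$ is
$$\mathbf 1\{l\equiv l_Nw\ (\mathrm{mod}\ q)\}\;\mathbb E\big[\exp(2\pi i\,l_Ne/q)\big]\;\exp(-2\pi^2\sigma^2\|l\|_2^2).$$
First let $\chi_w$ be the density of $e/q+\mathcal N(0,\sigma^2\|w\|_2^2)$. Then $H_w$ has the same coefficients at integer multiples of $w$, and zero coefficients elsewhere.

Suppose $l\equiv l_Nw$ and $\|l\|_\infty<q/(2n)$. Then $\|l-l_Nw\|_\infty<q$, so $l=l_Nw$. The two densities therefore differ pointwise by at most
$$\sum_{\|l\|_\infty\ge q/(2n)}e^{-2\pi^2\sigma^2\|l\|_2^2}\le e^{-\pi^2n^2}(1+1/\sigma)^N\le e^{-\pi^2n^2}q^N\le e^{-n^2}.$$

Now condition $\chi_w$ on $[-\beta,\beta]$. Since $|e|\le n$ and $\sigma\|w\|_2\le3n^{3.5}/q$, this changes $\chi_w$, and hence $H_w$, by at most $2e^{-n^2/2}$ in total variation.

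In the uniform case only $l\equiv0$ contributes, and the same sum bounds the error. ∎

### A.3 The hardness theorem

**Theorem 1 (formal).** *Fix a rational table $\eta$ with $\mathrm{lev}(\eta)\ge2$. Let $K$ be an integer with $\log n\le K\le n^{1/3}$, and set*
$$q=2^{32K},\qquad\gamma=1/q,\qquad d=(2n+3)^2,\qquad B=33K,\qquad\alpha=n^{-5}.$$
*Let $t=K$ if $\mathrm{lev}(\eta)\ge3$, and $t=1$ otherwise.*

*Suppose a learner uses $M\le2^{Kt}$ samples and time $\tau$. Suppose that on every $(\eta,d,\gamma,\alpha)$-instance with coordinates in $2^{-B}\mathbb Z$, it achieves $\mathrm{WG}\le\frac12-\frac1n$ with probability at least $2/3$. Then $\mathrm{LWE}(n,q)$ can be distinguished with advantage $1/2$ in time $\mathrm{poly}(n)(\tau+M)$.*

For Theorem 1(a), take $K=\lceil\log n\rceil$. Then $q$ is polynomial in $n$, and
$$2^{K^2}=(1/\gamma)^{\log(1/\gamma)/1024}=n^{O(\log n)}.$$
A learner with either of the stated running times reads at most $2^{K^2}$ samples for large $n$, so it contradicts the corresponding assumption.

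For Theorem 1(b), suppose the learner runs in time $(dB/\alpha)^C$ with $C\ge1$, and take $K=\lceil8C\log n\rceil$. Its time is at most $n^{8C}\le2^K$, and $q$ is again polynomial.

One can also take $K=\lfloor n^\delta\rfloor$ for a small constant $\delta>0$. Then $d$ and $1/\alpha$ are polylogarithmic in $1/\gamma$. The quasi-polynomial bound still holds, provided LWE with modulus $2^{O(n^\delta)}$ resists time $2^{O(n^{2\delta})}$.

### A.4 Proof of Theorem 1

#### A.4.1 A reduction

Put $\Delta=2^{-14K}$ and $\kappa=1/(65n^4)$. Since $n\le2^K$, we have $\beta\le2^{-27K}$. We reduce the theorem to the following lemma.

**Lemma 3 (the encoder).** *There is a $\mathrm{poly}(n)$-time randomized procedure that takes a message $m\in[-1,1]^2$ and two independent points of $Q$. It either rejects or outputs a matrix $X\in[-\frac12,\frac12]^{2\times N}$. Let $\nu_m$ be the sub-probability law of its output.*

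*(i) If the points are uniform, then $\nu_m$ does not depend on $m$, and $\|\nu_m\|\ge1/200$.*

*Suppose instead that the points have density $H_w$ and that $\|w\|_\infty\ge\sqrt n$. Write $T=Xw\in\mathbb R^2$. Then $\|\nu_m\|\ge1/200$, and $\nu_m=\nu_m^{\rm in}+\nu_m^{\rm out}$ for nonnegative measures with these properties:*

*(ii) On the support of $\nu_m^{\rm in}$ we have $\|T-\Delta m\|_\infty\le2\beta$. Moreover, $\kappa\le\|\nu_m^{\rm in}\|\le1/n$.*

*(iii) On the support of $\nu_m^{\rm out}$ we have $\|T\|_2\ge1/2$.*

*(iv) If $\psi$ is $t'$-balanced with $1\le t'\le K$, then*
$$\Big\|\sum_m\psi(m)\,\nu_m^{\rm out}\Big\|\le n^4\,2^{-11Kt'}\,\|\psi\| .$$

We call the outputs in the two parts *inner* and *outer*.

*Proof of Theorem 1 assuming Lemma 3.* The distinguisher will use at most $2^{n^{2/3}}\mathrm{poly}(n)$ samples. By Lemma 2, at a cost of $o(1)$ we may treat the smoothed samples as exactly uniform or exactly distributed by $H_w$.

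Each entry of $s$ exceeds $\sqrt n$ with constant probability, so $\|w\|_\infty\ge\sqrt n$ with probability $1-o(1)$. In Steps 1–3 we consider the LWE case and fix such a $w$.

**Step 1: messages and labels.** After exchanging the classes if necessary, the class $z=+1$ attains $\mathrm{lev}(\eta)$.

If $\mathrm{lev}(\eta)\ge3$, take $\psi$ from Lemma 1 and choose attribute patterns with
$$\eta(+1,a^{+})<\eta(+1,a^{0})<\eta(+1,a^{-}).$$
If $\mathrm{lev}(\eta)=2$, take $\psi=\delta_{(1,1)}-\delta_{(-1,1)}$. Choose $a^+$ and $a^0$ satisfying the first inequality, and put $a^-=a^+$. In both cases $\psi$ is $t$-balanced.

Give each message $m$ a group and a label mean,
$$g(m)=\big(\operatorname{sign}m_1,\ a^{\operatorname{sign}m_2}\big),\qquad f_m=\operatorname{sign}(m_1)\,\big(1-2\eta(g(m))\big).$$
The majority group will be $(+1,a^0)$, whose label mean is $f_{\rm out}=1-2\eta(+1,a^0)>0$.

On the support of $\psi$, the difference $f_m-f_{\rm out}$ is positive in the positive quadrant and negative elsewhere. It therefore has the sign of $\psi(m)$. Define a probability distribution by
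$$\pi(m)\ \propto\ \frac{\psi(m)}{f_m-f_{\rm out}} .$$
Every quadrant that meets its support has probability at least a constant $c_\eta>0$. By construction,
$$\pi(m)(f_m-f_{\rm out})\ \text{ is $t$-balanced and has total absolute mass at most }2.\tag{2}$$

To simulate a sample, draw $m\sim\pi$, draw a sign $y$ with mean $f_m$, and run the encoder on $m$. If it rejects, start again with a new message. The accepted matrix has law $Z^{-1}\sum_m\pi(m)\nu_m$, where $1/200\le Z\le1$.

Give the learner $y$ and the feature vector $x=(1,X)^{\otimes2}/N$, with each coordinate rounded toward zero to a multiple of $2^{-B}$. This vector has dimension $d$ and norm at most $1$. The simulation does not use $w$.

**Step 2: the groups are linear with margin $\gamma$.** Consider the following quadratic polynomials in $X$:
$$P_z=T_1+4\|T\|_2^2,\qquad P_\pm=\pm T_2+4\|T\|_2^2,\qquad P_{\rm out}=4\|T\|_2^2-\tfrac12 .$$
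On outer outputs, all four are at least $1/2$ by (iii).

On inner outputs, $P_{\rm out}\le-1/4$. By (ii), $P_z$ and $P_\pm$ differ from $\Delta m_1$ and $\pm\Delta m_2$, respectively, by at most
$$2\beta+32\Delta^2\le2^{-26K-1}.$$
Since $|\Delta m_i|\ge2^{-26K}$, they have the signs of $m_1$ and $\pm m_2$, and absolute value at least $2^{-26K-1}$.

Assign inner outputs to the group $g(m)$ and outer outputs to $(+1,a^0)$. The class is then $\operatorname{sign}P_z$. Each attribute is constant on three regions: the outer outputs, the inner outputs with $m_2>0$, and the inner outputs with $m_2<0$. A sign function on three regions is constant or singles out one of them. So each attribute is, up to negation, the sign of $1$, $P_+$, $P_-$ or $P_{\rm out}$.

Each of these polynomials is a linear function of $(1,X)^{\otimes2}$ with coefficient norm at most $7\|w\|_2^2$. Before rounding, every margin is therefore at least
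$$\frac{2^{-26K-1}}{7N(n^3+1)}\ge2^{-31K}=2^K\gamma .$$
Rounding moves $x$ by at most $\sqrt d\,2^{-33K}\le3\gamma$. It preserves all signs and leaves a margin of at least $\gamma$.

By (ii), each inner group has probability at least $c_\eta\kappa\ge\alpha$, and the outer group has probability at least $1-200/n$. Let $\mathcal D_w$ have the simulated distribution of $x$, with labels drawn exactly according to the table. Then $\mathcal D_w$ is an $(\eta,d,\gamma,\alpha)$-instance.

**Step 3: the simulated labels are almost exact.** An inner output determines $g(m)$, and the simulated label has mean $f_m$. So on inner outputs the simulation agrees exactly with $\mathcal D_w$.

On outer outputs the label mean should be $f_{\rm out}$. By (2) and (iv), the total variation distance between one simulated sample and $\mathcal D_w$ is at most
$$\frac1{2Z}\Big\|\sum_m\pi(m)(f_m-f_{\rm out})\,\nu_m^{\rm out}\Big\|\le200\,n^4\,2^{-11Kt}\le200\cdot2^{-7Kt}.$$
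Over $M\le2^{Kt}$ samples, the total distance is $o(1)$. With probability at least $2/3-o(1)$, the learner therefore returns $h$ with $\mathrm{WG}(h)\le\frac12-\frac1n$ on $\mathcal D_w$.

**Step 4: the distinguisher.** Use at most $nM$ encoder calls to collect the $M$ samples. In both the LWE and the uniform case, this fails with probability at most $200/n$ by Markov's inequality. Run the learner. Cut off the learner, and each evaluation of $h$, after time $\tau$, with default value $+1$.

Let $\pi_\pm$ be $\pi$ conditioned on $m_2>0$ and $\operatorname{sign}m_1=\pm1$. Viewing $h$ as a function of $X$, define
$$S_\pm=\sum_m\pi_\pm(m)\int h\,d\nu_m .$$
This is the expected value of $h$ on one encoder call with $m\sim\pi_\pm$, counting a rejection as $0$. By Chebyshev's inequality, $n^{11}$ fresh calls estimate it within $\kappa/(2n)$, with probability $1-o(1)$.

In the uniform case, $S_+=S_-$ by (i).

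In the LWE case, the measure $\sum_m\pi_\pm(m)\nu_m^{\rm in}$ has mass at least $\kappa$. It is proportional to the law of $X$ given the group $(\pm1,a^+)$. If the learner succeeded, the inner parts thus contribute at least $2\kappa/n$ to $S_+$ and at most $-2\kappa/n$ to $S_-$. The measure $\pi_+-\pi_-$ is $1$-balanced, so (iv) bounds the contribution of the outer parts:
$$S_+-S_-\ge\frac{4\kappa}{n}-2n^42^{-11K}\ge\frac{4\kappa}n-2n^{-7}\ge\frac{3\kappa}{n}.$$

Answer "LWE" when the estimated difference exceeds $1.5\kappa/n$. This happens with probability at least $2/3-o(1)$ in the LWE case and $o(1)$ in the uniform case. The running time is $\mathrm{poly}(n)(\tau+M)$. ∎

#### A.4.2 Proof of Lemma 3

**The procedure.** Let $\xi=n^{-2}$ and $\ell=1-1/n$.

1. Stack the two input points as the rows of a matrix $X_0$.
2. Draw a $2\times2$ matrix $G$ with independent entries, each the average of $K+1$ independent uniform variables on $[-1,1]$. Set $\Theta=I+\xi G$.
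3. Form $X$ from $\Theta X_0$ by adding $\Delta m$ to the last column.
4. Reject unless $X\in Q':=[-\ell/2,\ell/2]^{2\times N}$. Otherwise output $X$ with probability $(\det\Theta)^n/2$.

Since $|\det\Theta-1|\le3\xi$, the last probability lies in $[1/3,1]$.

**Acceptance probability.** Under $H_w$, the first $n$ coordinates are jointly uniform, because $w_N=1$. The last coordinate is also uniform, because some other $w_i$ is a nonzero integer.

In both the uniform and the LWE case, each row therefore lies in $(1-2/n)Q$ with probability at least $(1-2/n)^n-2/n$. If both rows do, then $X\in Q'$. So
$$\|\nu_m\|\ge e^{-4}/3-o(1)\ge1/200.$$

**The output density.** For $X\in Q'$, the entries of its preimage $X_0$ have absolute value at most
$$\frac{\ell/2+\Delta}{1-2\xi}<\frac12 .$$
Thus all of $Q'$ is covered, whatever $\Theta$ and $m$ are. The map $X_0\mapsto X$ has Jacobian $(\det\Theta)^{n+1}$.

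For uniform inputs, the density of $\nu_m$ on $Q'$ is therefore the constant $\frac12\mathbb E(\det\Theta)^{-1}$. This proves (i).

For inputs with density $H_w$, we have $X_0w=\Theta^{-1}(Xw-\Delta m)$. The density of $\nu_m$ on $Q'$ is
$$\frac12\sum_{j\in\mathbb Z^2}\mathbb E\Big[(\det\Theta)^{-1}\chi_w^{\otimes2}\big(\Theta^{-1}(Xw-\Delta m)-j\big)\Big]=\frac12\sum_{j\in\mathbb Z^2}F_j(Xw-\Delta m).\tag{3}$$
Here $F_j$ is the density of $\Theta(j+e)$, with $e\sim\chi_w^{\otimes2}$ independent of $\Theta$. Since $\|X_0w\|_\infty\le(n^2+1)/2$, only a fixed set of at most $2n^4$ indices $j$ can contribute.

Let $\nu_m^{\rm in}$ be the term $j=0$ of (3), and let $\nu_m^{\rm out}$ be the sum of the other terms.

**Proof of (ii).** The support bound follows from $\|\Theta e\|_\infty\le2\beta$.

Let $\omega$ be the density of $\langle w,U\rangle$, where $U$ is uniform on $[-\ell/2,\ell/2]^N$. Then
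$$\|\nu_m^{\rm in}\|=\tfrac12\,\ell^{2N}\,\mathbb E[\omega(V_1)\omega(V_2)],\qquad V=\Theta e+\Delta m\in[-\tfrac18,\tfrac18]^2 .$$
We have $\omega\le1/(\ell\|w\|_\infty)\le1/(\ell\sqrt n)$, which gives the upper bound $1/n$.

The density $\omega$ is even and log-concave, so it is non-increasing on $[0,\infty)$. Since $\omega\le2$, at least half of its mass lies outside $[-\frac18,\frac18]$. Its support has length at most $n^2+1$. Hence $\omega\ge1/(2(n^2+1))$ on $[-\frac18,\frac18]$. Together with $\ell^{2N}\ge1/8$, this gives
$$\|\nu_m^{\rm in}\|\ge\frac1{64(n^2+1)^2}\ge\kappa .$$

**Proof of (iii).** For $j\ne0$,
$$\|\Theta(j+e)+\Delta m\|_\infty\ge(1-2\xi)(1-\beta)-\Delta\ge\tfrac12 .$$

**Proof of (iv).** The density of an entry of $G$ is a convolution of $K+1$ uniform densities on $[-\frac1{K+1},\frac1{K+1}]$. The derivative of each factor is a signed measure of total absolute mass $K+1$. Differentiating distinct factors shows that, for $i\le K$, the $i$-th derivative of this density has $L^1$ norm at most $(K+1)^i$.

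Fix $j\ne0$ and condition on $e$. Some coordinate of $j+e$ has absolute value at least $1/2$. Condition also on the column of $G$ that multiplies the other coordinate. Then $\Theta(j+e)$ is a constant vector plus the remaining column of $G$, scaled by a factor of absolute value at least $\xi/2$.

Call this conditional density $\phi$. Each of its partial derivatives of order $t'$ has $L^1$ norm at most $(2(K+1)/\xi)^{t'}$.

Expand $\phi(\cdot-\Delta m)$ in $m$ by Taylor's formula with integral remainder. The terms of degree below $t'$ vanish when summed against $\psi$. Since $\|m\|_1\le2$, the remainder has $L^1$ norm at most
$$\big(4(K+1)\Delta/\xi\big)^{t'}\le\big(4(K+1)2^{-12K}\big)^{t'}\le2^{-11Kt'} .$$
Averaging over the conditioning gives
$$\Big\|\sum_m\psi(m)F_j(\cdot-\Delta m)\Big\|_{L^1(\mathbb R^2)}\le2^{-11Kt'}\|\psi\| .$$

Finally, every integrable $F$ satisfies $\int_{Q'}|F(Xw)|\,dX\le\|F\|_{L^1(\mathbb R^2)}$. To see this, integrate over the last column first and use $w_N=1$. Summing over the at most $2n^4$ terms of (3), each with its factor $\frac12$, proves (iv). ∎

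#### A.4.3 Proof of Corollary 1

Take $k=2$, with the table
$$\eta(z,a_1,a_2)=\begin{cases}0.3&\text{if }a_1=+1,\\ 0.2&\text{if }a_1=-1\text{ and }a_2=z,\\ 0.4&\text{otherwise.}\end{cases}$$
In Step 1 choose $a^+=(-1,+1)$, $a^0=(+1,+1)$ and $a^-=(-1,-1)$. The five occupied groups have the following label means.

| $(z,a_1,a_2)$ | $(+,-,+)$ | $(+,+,+)$ | $(+,-,-)$ | $(-,-,+)$ | $(-,-,-)$ |
|---|---|---|---|---|---|
| $f$ | $0.6$ | $0.4$ | $0.2$ | $-0.2$ | $-0.6$ |

These equal $0.4z-0.1a_1+0.2a_2-0.1$, so every hard instance has the stated form.

Wherever $\operatorname{sign}p\ne z$, we have $|p-f|\ge0.2$. Thus $\mathbb E|p-f|\le\gamma$ implies $\mathrm{WG}(\operatorname{sign}p)\le5\gamma/\alpha=o(1)$, and the reduction applies. ∎

### A.5 The learning theorem

**Theorem 2 (formal).** *On every $(\eta,d,\gamma,\alpha)$-instance and for every $\epsilon\in(0,1)$, the following holds with probability at least $0.9$. The procedure of Section 5 stops within $\theta^{-2}$ rounds and returns $p$ with*
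$$\mathbb E|p-f|\le\alpha\rho\epsilon\qquad\text{and}\qquad\mathrm{WG}(\operatorname{sign}p)\le\epsilon .$$
*It uses $O(\theta^{-10})$ samples and time $\mathrm{poly}(d,1/\theta)$, where*
$$1/\theta=(\alpha\rho\epsilon)^{-1}(2/\gamma)^{O((k+1)\log(k+2)\log(2/\gamma))}.$$

### A.6 Proof of Theorem 2

We use the following form of the construction of Beigel et al. (1995) and Klivans & Servedio (2008).

**Lemma 4.** *For every $F:\{\pm1\}^{k+1}\to\{\pm1\}$, there is a vector $U$ with $\|U\|\le1$ such that $F(g)\langle U,\Psi(x)\rangle\ge\mu$ almost surely.*

*Proof.* Let $A(u)=\prod_{i=0}^L(u+2^{-i})^r$. This is nonnegative because $r$ is even.

For $u\in[\gamma,1]$, some $i$ satisfies $2^{-i}\le u\le2^{1-i}$. For that index, $|2^{-i}-u|/(2^{-i}+u)\le1/3$, and for the other indices the ratio is at most $1$. Hence
$$A(-u)\le3^{-r}A(u),\qquad A(u)\ge\gamma^{r(L+1)} .$$

Consider
$$P(x)=\sum_{\sigma\in\{\pm1\}^{k+1}}F(\sigma)\prod_{i=0}^kA(\sigma_i\langle v_i,x\rangle).$$
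The product with $\sigma=g$ is at least $\gamma^D$. The sum of the other products, divided by this one, is at most
$$(1+3^{-r})^{k+1}-1\le e^{1/3}-1<\tfrac12.$$
So $F(g)P(x)\ge\gamma^D/2$.

Each product consists of $D$ linear forms in $(1,x)$, each of norm at most $\sqrt2$. Thus $P=\langle V,\Psi\rangle$ with $\|V\|\le2^{k+1+D}$. Take $U=2^{-k-1-D}V$. ∎

**Estimation.** In a given round, let $R_c=\mathbb E[(f-c)\Psi\,\mathbf 1\{p=c\}]$. Then $\hat R_c$ is unbiased for $R_c$, and $\mathbb E\|\hat R_c-R_c\|^2\le4\,\mathbb P[p=c]/M$. By Cauchy–Schwarz,
$$\mathbb E\sum_c\|\hat R_c-R_c\|\le2\sqrt{|\Gamma|/M}\le\theta^3/10 .$$
By Markov's inequality and a union bound, with probability at least $0.9$ we have $\sum_c\|\hat R_c-R_c\|\le\theta$ in each of the first $\theta^{-2}$ rounds. Assume this event.

**Progress.** Suppose a round does not stop. Let $u_c=\hat R_c/\|\hat R_c\|$, with $u_c=0$ when $\hat R_c=0$. Then $\sum_c\langle R_c,u_c\rangle\ge2\theta$.

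Before clipping and rounding, the update lowers $\mathbb E(f-p)^2$ by at least
$$2\theta\sum_c\langle R_c,u_c\rangle-\theta^2\ge3\theta^2 .$$
Clipping cannot increase this quantity, and rounding increases it by at most $\theta^2/2$. It starts at a value of at most $1$, so the procedure stops within $\theta^{-2}$ rounds.

**Accuracy.** When the procedure stops, $\sum_c\|R_c\|\le4\theta$.

For each $c$, the sign of $f-c$ depends only on the group. Apply Lemma 4 to this sign function, breaking ties arbitrarily, to get a vector $U_c$. Then
$$\|R_c\|\ge\langle R_c,U_c\rangle\ge\mu\,\mathbb E\big[|f-c|\,\mathbf 1\{p=c\}\big].$$
Summing over $c$ gives $\mathbb E|f-p|\le4\theta/\mu=\alpha\rho\epsilon$.

Wherever $\operatorname{sign}p\ne z$, we have $|f-p|\ge\rho$. The overall error is therefore at most $\alpha\epsilon$, and the error on each nonempty group is at most $\epsilon$. ∎
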